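# Cell-Type Proportions in Regularized Tri-Factor Deconvolution Can Drift Forever, at a Sharp Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

ARTdeConv estimates cell-type proportions by multiplicative updates that never increase a polynomial objective. We determine how much of a convergence guarantee these proportions admit. On every run satisfying a non-degeneracy condition, the objective is within $O(1/t)$ of its limit after $t$ iterations, and the proportions have travelled a distance $O(\log t)$. Both orders are attained. With three cell types, one of them lacking a reference, the reported proportions can go round a closed curve forever. With $2q+1$ cell types, they can follow a rotation of a $q$-torus perturbed in approximately any prescribed way, which allows chaotic motion. The examples have marker genes, exact references, exact population means and ranges, and arbitrarily small errors. The errors are specially structured, and two tuning parameters are chosen as part of the construction. The behavior occurs with positive probability under the default initialization, for every positive value of the ridge parameter that was introduced to secure convergence. With that parameter set to zero, runs from the same starts converge geometrically.

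**Keywords:** Cell-type deconvolution, Convergence analysis, Lower bound, Majorization-minimization, Non-negative matrix factorization

## 1. Introduction

Deconvolution estimates the cellular composition of tissue samples from bulk gene expression. Reference signatures are often available for only some of the cell types. For this situation, Liu et al. (preprint) proposed ARTdeConv, which factors the data into signatures, mRNA amounts and proportions. A small ridge penalty on the unreferenced signatures makes their subproblem strictly convex. Theorem 1 of that paper states that the resulting multiplicative update (MU) algorithm converges to a stationary point.

That statement meets a simple obstacle. Shrinking an unreferenced signature while enlarging its mRNA amount lowers the penalty and preserves the fit, so the objective is not coercive. This defect of partially regularized factorizations is known (Marmin et al., 2023; Cohen and Leplat, 2024, Proposition 1). However, the rescaling does not touch the proportions. One would therefore expect the theorem to survive for the proportions, which are the quantity of interest.

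Existing theory encourages this expectation. MU iterates approach the stationary set when both factors are suitably penalized (Zhao and Tan, 2018). Bounded descent sequences for semialgebraic objectives have finite length under standard step conditions (Attouch et al., 2013). Even unbounded Euclidean gradient trajectories of such objectives converge in direction (Do et al., 2026). Familiar spiralling examples use a purpose-built non-analytic objective (Absil et al., 2005; Bolte and Pauwels, 2022) or a purpose-built metric (Grandjean, 2012; *Non-oscillation*, 2026, Proposition 9.6). The latter are the closest precedents for our result. Here both the form of the objective and the algorithm are given, and only their inputs can be chosen.

In this article, we show that the expectation is false and measure by how much. Non-degenerate runs have at most logarithmic path length in the proportions, and specially constructed data attain this order. On such data the proportions can follow essentially arbitrary slow dynamics, although the objective decreases throughout. To our knowledge, this behavior has not been established before for a descent algorithm for matrix factorization.

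Section 2 recalls the method, Section 3 states the results, and Section 4 describes the examples. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Model

### 2.1. Notation

There are $m$ genes, $n$ samples and $K$ cell types, of which the first $K_0<K$ have references $\theta_{0l}$. The state is $w=(\Theta,P,s)$, with $\Theta\in\mathbb R_+^{m\times K}$, $P\in\mathbb R_+^{K\times n}$ and $s\in\mathbb R_{++}^K$. We put $G=\Theta\,\mathrm{diag}(s)$. The columns of $\Theta$ and $G$ are $\theta_k$ and $g_k$, and the rows of $P$ are $p_k^\top$.

Norms are Euclidean or Frobenius, $\odot$ is the entrywise product, and $e_k$ is a coordinate vector. We write $a_t\asymp b_t$ if the ratio eventually lies between two positive constants, and $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$.

### 2.2. Tri-factor Model and Multiplicative Update Algorithm

Given bulk data $Y$, population means $m_k$ and ranges $r_k$, the objective is

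$$f=\frac{\|Y-GP\|^2}{2mn}+\frac{\alpha_1}2\sum_{l\le K_0}\|\theta_l-\theta_{0l}\|^2+\frac{\alpha_2}2\sum_{k>K_0}\|\theta_k\|^2+\frac\beta2\sum_k\frac{\|p_k-m_k\mathbf 1\|^2}{r_k}.$$

In each block $y\in\{\Theta,P,s\}$, it equals $\frac12y^\top H_0y-h_0^\top y$ plus a constant, with $H_0$ and $h_0$ entrywise non-negative. One iteration applies

$$y\leftarrow y\odot\frac{h_0}{H_0y}\tag{1}$$

to $\Theta$, $P$ and $s$, in that order. These are updates (4)–(6) of Liu et al. A *run* is the resulting infinite sequence $w^t$. The reported estimate $\hat P^t$ is $P^t$ with each column divided by its sum.

### 2.3. Initialization

Let $K_0=K-1$. A *default start* is specified by positive $\theta_K^0$ and $P^0$. The other signatures equal their references, and $s^0$ is the least squares fit, which we require to be unique and positive. Liu et al. (Section 4) draw $P^0$ from normal distributions, and $\theta_K^0$ from folded normal distributions with the gene-wise sample variances. If no row of $Y$ is constant, every non-empty open set of default starts therefore has positive probability.

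## 3. Convergence Analysis

We begin with an upper bound. It holds for any data and any number of unreferenced cell types, under the following condition on the run.

**Assumption 1 (Non-degeneracy).** *The updates are well defined, and the numbers $\|g_k^t\|$, $\|p_k^t\|$ for $k\le K$ and $s_l^t$ for $l\le K_0$ stay between two positive constants.*

The assumption says that no fitted cell type vanishes or blows up. Individual entries may tend to zero.

**Theorem 1 (At Most Logarithmic Drift).** *Let $\alpha_1,\alpha_2,\beta>0$. Under Assumption 1, $s_k^t\to\infty$ for every $k>K_0$, and*

$$f(w^t)-\lim_i f(w^i)=O(1/t),\qquad\sum_{i<t}\|P^{i+1}-P^i\|=O(\log t).$$

The matching examples give the method all the side information it asks for.

**Definition 1.** *For $0<\varepsilon<1$, an instance with $K_0=K-1$ is $\varepsilon$-ideal if $Y=\Theta^*P^*+\mathcal E$ is positive with no constant row, and:*

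1. *$\Theta^*\ge0$ has a marker gene for every cell type;*
2. *$P^*$ is positive, has rank $K$ and has unit column sums;*
3. *the references are the first $K-1$ columns of $\Theta^*$, and $m_k,r_k$ are the mean and range of row $k$ of $P^*$;*
4. *$|\mathcal E|\le\varepsilon\,\Theta^*P^*$ entrywise.*

With a default start, such an instance satisfies Assumptions 1 and 2 of Liu et al. Its noiseless part satisfies the identifiability conditions of their Proposition 1.

**Theorem 2 (Prescribed Drift).** *Let $q,r\ge1$, $K\ge2q+1$ and $0<\varepsilon<1$, and let $W$ be a smooth vector field on $\mathbb T^q$. There exist an $\varepsilon$-ideal instance, values $\alpha_1,\beta>0$, a smooth embedding $\Pi:\mathbb T^q\to\mathbb R^{K\times n}$, and a smooth vector field*

$$V=\omega_0e_1+\nu W',\qquad0<\nu<\varepsilon\omega_0,\qquad\|W'-W\|_{C^r}<\varepsilon,$$

*with flow $\Phi$, that have the following property. For every $\alpha_2>0$, there are an open set $\mathcal U$ of default starts and a continuous surjection $\phi_*:\mathcal U\to\mathbb T^q$ such that, from every start in $\mathcal U$:*

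*(i) Assumption 1 holds, the entries of $P^t$ are bounded away from zero, $s_K^t\asymp\sqrt t$, and $f(w^t)-\lim_if(w^i)\asymp1/t$;*

*(ii) $\hat P^t=\Pi\big(\Phi_{\log s_K^t}(\phi_*)\big)+O(t^{-1/2})$;*

*(iii) the run from the same start with $\alpha_2=0$ converges geometrically.*

Thus the logarithm of the unreferenced mRNA amount acts as a clock, and every orbit of $V$ is followed by some run.

**Corollary 1 (Sharpness).** *For every $K\ge3$ and $0<\varepsilon<1$, there are an $\varepsilon$-ideal instance and $\alpha_1,\beta>0$ with the following property. For every $\alpha_2>0$, on a non-empty open set of default starts, $\hat P^t$ accumulates at every point of a simple closed curve, and both orders in Theorem 1 are attained.*

**Corollary 2 (Chaotic Motion).** *For $K\ge9$, the instance in Theorem 2 can be chosen so that, on a non-empty open set of default starts, the orbit in (ii) has a positive Lyapunov exponent in the time $\log s_K^t$.*

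The proof of Theorem 2 builds a torus of local minimizers of the objective without its ridge term. The ridge pushes the state along the rescaling direction. The update (1) deflects part of this push along the torus, where nothing resists it. The objective depends only on second moments of the genes and samples, whereas the deflection also depends on higher moments. These moments are used to prescribe $W$.

## 4. Construction of the Examples

Put $N=K-1$, $I'=I_K-e_Ke_K^\top$, $\mu=\frac12(\mathbf 1/K+e_K)$ and $c^0=\mathbf 1/K-e_K$. For $c$ near $c^0$ and small $\gamma,b>0$, define

$$S_0=(I'-\mu c^\top-c\mu^\top-\gamma^2cc^\top)^{-1},\quad T_0=\mu\mu^\top+\gamma^2I',\quad v=\mu+\gamma^2c,\quad\Sigma=S_0-(\tfrac14+b)I.$$

Direct expansion gives

$$T_0-\gamma^2S_0^{-1}=vv^\top.\tag{2}$$

At $(c,\gamma)=(c^0,0)$ we have $S_0=I+\mathbf 1\mathbf 1^\top/\{K(K-1)\}$. Hence $S_0$ and $\Sigma$ are positive definite, and $S_0$, $\Sigma^{1/2}$ and $v$ are entrywise positive.

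**Three measures.** Let $\varsigma$ be the signed measure on the six points $\mathbf 1+ie_1+je_K$, $i\in\{0,1\}$, $j\in\{0,1,2\}$, that takes a first difference in $h_1$ and a second difference in $h_K$. It annihilates polynomials in $h\in\mathbb R^K$ of degree at most two.

Let $\pi_h$ be a probability measure on $\mathbb R^K_{++}$ with second moment matrix $\Sigma$, built as follows. Give each of the six points a small mass $\epsilon_0$, depending only on $K$. Spread the remaining mass equally over the suitably rescaled columns of $(\Sigma-\epsilon_0\sum hh^\top)^{1/2}$, where the sum is over the six points.

Let $\varpi_0$ be uniform on the punctured ball of radius $\sqrt{N+2}$ in $\mathbb R^N$. It has mean zero and covariance $I$. Seymour and Zaslavsky (1984) proved that, for a probability measure of full support on a path-connected space, the means of finitely many continuous integrable functions equal their averages over some finite set. So for any $d\ge2$, some uniform measure $\varpi$ on a finite subset of the punctured ball matches the moments of $\varpi_0$ through degree $2d+1$.

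**Genes.** For a polynomial $\psi$ with $|\psi|<\epsilon_0/2$ on the ball, form the positive measure

$$\pi=\pi_h\otimes\varpi+\varsigma\otimes(\psi\varpi).$$

There are $K$ marker genes, and one further gene for each atom $(h_j,\xi_j)$ of $\pi$, whose mass we write $\pi_j$. Let $U_0$ and $U$ have rows $\sqrt{\pi_j}\,h_j^\top$ and $\sqrt{\pi_j}\,\xi_j^\top$. Whatever $\psi$ is,

$$U_0^\top U_0=\Sigma,\qquad U^\top U=I,\qquad U_0^\top U=0.$$

**Samples.** There is one sample for each pair $(\zeta,k)$, where $\zeta$ is an atom of $\varpi$ and $k\le K$. Its column in $P^*$ is $\mu+\delta(e_k-\mathbf 1/K)$, and its column in an auxiliary matrix $\Xi$ is $\zeta$. Then $\Xi\Xi^\top=nI$, $\Xi\mathbf 1=0$ and $P^*\Xi^\top=0$. The rows of $P^*$ have means $\mu_k$ and ranges $\delta$.

**Data.** For small $\eta>0$, set

$$\Theta^*=\begin{bmatrix}I/2\\U_0(I+\eta^2\Omega)\end{bmatrix},\qquad Y=\Theta^*P^*+\begin{bmatrix}0\\U\Gamma\Xi\end{bmatrix},\qquad\Gamma=\gamma I+\eta^2\Gamma_1,\tag{3}$$

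with $\alpha_1=\gamma^2/m$ and $\beta=b\delta/(mn)$. Here $\Gamma_1$ is diagonal with non-increasing entries, tied exactly in the pairs $(1,2),\dots,(2q-1,2q)$.

Section C fixes $c,\gamma,b,\Gamma_1$ and $\Omega$, and Section D fixes $d,\varpi$ and $\psi$. Finally $\eta$, and then $\delta$, are taken small.

## 5. Discussion

Under Assumption 1, the orders $1/t$ and $\log t$ are the exact worst case for ARTdeConv. Its convergence theorem cannot be restored by restricting the conclusion to the reported proportions. Marker genes, exact side information, a small bound on the errors and a smaller positive $\alpha_2$ do not restore it either.

These are worst-case statements about the infinite sequence. The error matrix has repeated singular values, the torus is small, and the motion is slow. The values of $\alpha_1$ and $\beta$ are not selected by cross-validation. We make no claim that the drift is visible in typical data, and we do not settle the case $K=2$.

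## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 8:141–176, 1996.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195:553–603, 2022.

J. E. Cohen and V. Leplat. Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517, 2024.

T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

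V. Grandjean. Gradient trajectories for plane singular metrics I: oscillating trajectories. arXiv:1205.6749, 2012.

M. C. Irwin. On the stable manifold theorem. *Bull. London Math. Soc.*, 2:196–198, 1970.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 19:1587–1628, 1991.

H. B. Keller. On the solution of singular and semidefinite linear systems by iteration. *SIAM J. Numer. Anal.*, 2:281–290, 1965.

D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *Adv. Neural Inf. Process. Syst.*, 13, 2000.

T. Liu, Q. Li, X. Zheng, and F. Zou. Adaptive regularized tri-factor non-negative matrix factorization for cell type deconvolution. Preprint.

A. Marmin, J. H. de M. Goulart, and C. Févotte. Majorization-minimization for sparse nonnegative matrix factorization with the β-divergence. *IEEE Trans. Signal Process.*, 71:1435–1447, 2023.

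S. Newhouse, D. Ruelle, and F. Takens. Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\ge3$. *Comm. Math. Phys.*, 64:35–40, 1978.

*Non-oscillation of gradient trajectories for definable potentials.* arXiv:2612.33902, 2026.

P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 52:213–240, 1984.

R. Zhao and V. Y. F. Tan. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. *IEEE Trans. Signal Process.*, 66:129–138, 2018.

# Supplementary Material

Multiplying $f$ by $m$ does not change (1). From now on we therefore write $f=F+\frac\lambda2\sum_{k>K_0}\|\theta_k\|^2$, where $\lambda=m\alpha_2$.

## A. Proof of Theorem 1

### A.1. A Preliminary Lemma

The following is a standard variant of the Bochnak–Łojasiewicz inequality.

**Lemma 1.** *For a polynomial $F$ and any point $w^*$, near $w^*$ we have $|F(w)-F(w^*)|=O\big(\sum_j|(w_j-w_j^*)\,\partial_jF(w)|\big)$.*

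*Proof.* Otherwise $(w^*,0)$ is in the closure of the semialgebraic set of pairs $(w,y)$ with $\sum_j|(w_j-w^*_j)\partial_jF|<y|F(w)-F(w^*)|$. The curve selection lemma (Bochnak et al., 1998) gives an analytic arc $(w(\tau),y(\tau))$ that starts there and lies in the set for $\tau>0$. Comparing leading powers of $\tau$,

$$|F(w)-F(w^*)|=O(|\tau\,dF/d\tau|),\qquad|\tau\,dw_j/d\tau|=O(|w_j-w_j^*|).$$

By the chain rule, this contradicts $y(\tau)\to0$. □

### A.2. Descent Estimates

On the positive coordinates of a block, (1) is the step $y^+-y=-D^{-1}\nabla f$, where $D=\mathrm{diag}\{(H_0y)_j/y_j\}$. Lee and Seung (2000) showed that $D\succeq H_0$; see also Lemma 1 of Liu et al. The step therefore lowers $f$ by at least $\frac12\sum_jD_{jj}(y_j^+-y_j)^2$, and $D_{jj}\ge(H_0)_{jj}$.

Let $\Delta_t=f(w^t)-f(w^{t+1})$, which tends to zero. At iteration $t$, rescale each unreferenced pair $(\theta_k,s_k)$ so that $s_k=1$, and give it the ridge weight $\lambda/(s_k^t)^2$. This preserves $f$ and commutes with the updates. By Assumption 1 and the bound $\lambda\|\theta^t_k\|^2\le2f(w^0)$, the rescaled states $\tilde w^t$ and the weights are bounded.

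The diagonal of $H_0$ is at least $s_k^2\|p_k\|^2/n$ in the $\Theta$ step, and at least $m\beta/r_k$ in the $P$ step. Both steps thus have length $O(\sqrt{\Delta_t})$. For large $t$, the diagonal $\|\theta_k\|^2\|p_k\|^2/n$ of the $s$ step is then also bounded below, so this step obeys the same bound.

At the start of each step, $y_j\partial_jf=-(H_0y)_j(y_j^+-y_j)$, including on zero coordinates. Lipschitz continuity gives $\|w\odot\nabla f\|=O(\sqrt{\Delta_t})$ at $\tilde w^t$.

For $k>K_0$, scale invariance of $F$ gives

$$\lambda\|\theta_k^t\|^2=\theta_k^\top\nabla_{\theta_k}f-s_k\partial_{s_k}f=O(\sqrt{\Delta_t}).$$

Hence $s_k^t\to\infty$, and $\|\tilde w^t\odot\nabla F(\tilde w^t)\|=O(\sqrt{\Delta_t})$. Moreover, $F=\lim_i f(w^i)$ at every limit point $w^*$ of $\tilde w^t$.

Non-negative points near $w^*$ satisfy $|w_j-w_j^*|\le w_j$. Cover the compact limit set by finitely many neighborhoods from Lemma 1. The gap $a_t=f(w^t)-\lim_if(w^i)$ then satisfies $a_t^2\le C_1(a_t-a_{t+1})$ for large $t$. Thus $1/a_{t+1}-1/a_t\ge1/C_1$ while the gap is positive, and $a_t=O(1/t)$. By Cauchy–Schwarz,

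$$\sum_{t\le i<2t}\|P^{i+1}-P^i\|=O(\sqrt{ta_t})=O(1).$$

Summing over dyadic intervals completes the proof. □

## B. Drift Along a Torus of Minimizers

For the data (3), with $M=\mu\mathbf 1^\top$,

$$2F=\tfrac1n\|Y-GP\|^2+\gamma^2\sum_{l\le N}\|\theta_l-\theta_l^*\|^2+\tfrac bn\|P-M\|^2.$$

This formula also defines $F$ at $\delta=0$. Entries of $\Theta$ whose reference is zero stay zero from a default start, so we delete them from the state. Let $\mathcal S$ be the face $\theta_{1K}=\dots=\theta_{NK}=0$.

Write $\mathcal T_\lambda$ for one iteration. Let $\kappa_u$ replace $(\theta_K,s_K)$ by $(e^{-u}\theta_K,e^us_K)$, and let $\tau_0=\partial_u\kappa_uw|_{u=0}$. Then

$$F\circ\kappa_u=F,\qquad\mathcal T_\lambda\circ\kappa_u=\kappa_u\circ\mathcal T_{\lambda e^{-2u}}.\tag{S.1}$$

### B.1. Linearization

Consider a critical point of $F|_{\mathcal S}$ whose coordinates in $\mathcal S$ are positive and whose Hessian $H$ is positive semidefinite. All denominators in (1) are positive there, so $\mathcal T_\lambda$ is smooth nearby. Split $H=L+H_d+L^\top$ into block lower, diagonal and upper parts, in the order $\Theta,P,s$. Put $B=D+L$, with $D$ assembled from the three blocks.

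Differentiating the three steps within $\mathcal S$, at $\lambda=0$, gives

$$\partial_w\mathcal T=\mathcal J:=I-B^{-1}H,\qquad\partial_\lambda\mathcal T=-B^{-1}\nabla\tfrac12\|\theta_K\|^2.$$

We use the splitting argument of Keller (1965). Since $B+B^\top-H=2D-H_d\succ0$, the symmetric part of $B$ is positive definite. Therefore

$$\mathcal V=\{x:\tau^\top Bx=0\text{ for all }\tau\in\ker H\}$$

is a $\mathcal J$-invariant complement of $\ker H$. With $y=B^{-1}Hx$,

$$x^\top Hx-(\mathcal Jx)^\top H\mathcal Jx=y^\top(B+B^\top-H)y.$$

So $\mathcal J$ has spectral radius below one on $\mathcal V$. It is the identity on $\ker H$.

### B.2. The Slow Motion

**Definition 2.** *An attracting torus is a smooth embedding $\phi\mapsto w(\phi)$ of $\mathbb T^q$ in $\mathcal S$, with positive coordinates in $\mathcal S$, $s_K=1$ and $\|\theta_K\|$ constant, such that:*

*(a) each $w(\phi)$ is critical for $F|_{\mathcal S}$, with $H\succeq0$ and $\ker H$ spanned by $\tau_0$ and $\tau_a=\partial_{\phi_a}w$, $1\le a\le q$;*

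*(b) $\partial F/\partial\theta_{lK}>0$ at $w(\phi)$ for $l\le N$.*

These conditions make each $w(\phi)$ a local minimizer of $F$ over non-negative states. By (b), the multiplier of $\theta_{lK}$ in (1) lies in $(0,1)$. The full Jacobian is block triangular, so these multipliers are its remaining eigenvalues. Its stable subspace $\mathcal V_\phi\supseteq\mathcal V$ is thus a complement of $\ker H$, smooth in $\phi$.

States near the rescaled copies of the torus have unique coordinates $\kappa_u(w(\phi)+x)$, with $x\in\mathcal V_\phi$ small. Measure $x$ in a smooth family of norms in which the Jacobians contract $\mathcal V_\phi$. For $1\le a,a'\le q$, define

$$\mathcal M_{aa'}=\tau_a^\top B\tau_{a'},\qquad\mathcal A_a=\tau_a^\top B\tau_0,\qquad V=-\mathcal M^{-1}\mathcal A.$$

The next argument is a reduction to a manifold of equilibria, as in Katzenberger (1991), followed by shadowing, as in Benaïm and Hirsch (1996).

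**Proposition 1.** *Suppose the field $V$ of an attracting torus has Lipschitz constant at most $1/2$. There is $\epsilon_1>0$ such that, for $\lambda>0$, any run that reaches*

$$\mathcal N_\lambda=\{\|x\|<\epsilon_1,\ \lambda e^{-2u}<\epsilon_1\}$$

*satisfies $\|x_t\|=O(1/t)$, $e^{2u_t}\asymp t$ and $\phi_t=\Phi_{u_t}(\phi_*)+O(t^{-1/2})$. Here $\phi_*=\lim_t\Phi_{-u_t}(\phi_t)$, locally uniformly in the start. The iterates of $\mathcal T_0$ from $\mathcal N_\lambda$ converge geometrically.*

*Proof.* Let $\sum_{a=0}^q\Upsilon_a\tau_a$ be the projection of $\partial_\lambda\mathcal T$ on $\ker H$ along $\mathcal V$. By Section B.1, $\sum_{a'=0}^q(\tau_a^\top B\tau_{a'})\Upsilon_{a'}$ equals $\|\theta_K\|^2$ for $a=0$, and zero for $a\ge1$. Multiplying by $\Upsilon_a$ and summing shows that $\Upsilon_0>0$. The equations for $a\ge1$ give $\Upsilon_a=\Upsilon_0V_a$.

Put $\lambda_t=\lambda e^{-2u_t}$, and count time from the entry into $\mathcal N_\lambda$. By (S.1) and Taylor expansion, for some $\rho<1$ and while $x_t$ and $\lambda_t$ are small,

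$$\begin{aligned}\|x_{t+1}\|&\le\rho\|x_t\|+O(\lambda_t),\\u_{t+1}-u_t&=\lambda_t\Upsilon_0(\phi_t)+O(\|x_t\|^2+\lambda_t^2),\\\phi_{t+1}-\phi_t&=\lambda_t\Upsilon_0(\phi_t)V(\phi_t)+O(\|x_t\|^2+\lambda_t^2).\end{aligned}$$

With $\lambda_t=0$, these relations give geometric convergence.

Now let $\lambda>0$. In this region $\lambda_{t+1}\ge\sqrt\rho\,\lambda_t$, so $\|x_t\|\le\rho^t\|x_0\|+O(\lambda_t)$. Consequently $u_{t+1}-u_t\ge-O(\rho^{2t}\|x_0\|^2)$. For small $\epsilon_1$, induction shows that $\lambda_t\le2\lambda_0$ and that the run never leaves the region.

Since $\lambda_t\ge\rho^{t/2}\lambda_0$, eventually $\|x_t\|=O(\lambda_t)$. Then $1/\lambda_{t+1}-1/\lambda_t=2\Upsilon_0(\phi_t)+O(\lambda_t)$ lies between two positive constants. Hence $\lambda_t\asymp1/t$, locally uniformly in the start.

It follows that $\phi_{t+1}=\Phi_{u_{t+1}-u_t}(\phi_t)+O(t^{-2})$. The maps $\Phi_{\pm u_t}$ have Lipschitz constants $O(t^{1/4})$. So $\Phi_{-u_t}(\phi_t)$ has increments $O(t^{-7/4})$, and converges with error $O(t^{-3/4})$. Applying $\Phi_{u_t}$ finishes the proof. □

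## C. Existence of the Torus

Let $J_a$ generate rotation in coordinates $2a-1,2a$ of $\mathbb R^N$, and put $Q_\phi=\exp(\sum_a\phi_aJ_a)$. Apply $Q_\phi$ simultaneously to the $U$-coordinates of $G$ and the $\Xi$-coordinates of $P$. This action preserves $F$ for every $\delta$, because it fixes $\Theta^*$, $P^*$ and $M$, and $Q_\phi$ commutes with $\Gamma$.

Below, $X\in\mathbb R^{N\times K}$ has columns $x_k$, and $Z\in\mathbb R^{K\times N}$ has rows $z_k^\top$.

**Proposition 2.** *One can fix $c,\gamma,b,\Gamma_1,\Omega$, with $\gamma$ arbitrarily small, so that for $\delta=0$ and all small $\eta>0$ there is an attracting torus*

$$G(\phi)=\begin{bmatrix}\mathrm{diag}(g^\circ)\\U_0A+\eta UQ_\phi X\end{bmatrix},\qquad P(\phi)=\mu'\mathbf 1^\top+\eta ZQ_\phi^\top\Xi.\tag{S.2}$$

*The quantities $g^\circ,A,\mu',s,X,Z$ are smooth in $\eta$ and do not depend on $\phi$, $\varpi$ or $\psi$. At $\eta=0$ they equal $\mathbf 1/2,I,\mu,\mathbf 1,X_*,Z_*$, where $[\mu,Z_*]$ is invertible and $x_{*K}^\top J_az_{*K}\ne0$ for every $a$.*

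### C.1. Reduction of the Objective

Fix $s_K=1$ and use $(G,P,s)$ as coordinates. The non-marker part of $G$ may have a component orthogonal to the columns of $U_0$ and $U$. Likewise, $P$ may have a component orthogonal to $\mathbf 1^\top$ and the rows of $\Xi$. These components add to $2F$ a positive definite quadratic form and a quartic term. We may therefore set them to zero.

Write $\bar G$ for $\mathrm{diag}(g^\circ)$ stacked on $U_0A$, and temporarily absorb $\eta Q_\phi$ into $X$ and $Z$. Orthogonality gives

$$\begin{aligned}2F={}&\|\Theta^*\mu-\bar G\mu'\|^2+\gamma^2\sum_{l\le N}\|\bar g_l/s_l-\theta_l^*\|^2+b\|\mu'-\mu\|^2\\&+\|\Gamma-XZ\|^2+\|X\mu'\|^2+\|\bar GZ\|^2+b\|Z\|^2+\gamma^2\sum_{l\le N}\|x_l\|^2/s_l^2.\end{aligned}\tag{S.3}$$

This function does not depend on $\varpi$ or $\psi$. At $\eta=0$ we have $\Theta^{*\top}\Theta^*=S_0-bI$. By (2), the quadratic part in $(X,Z)$ at $(\bar G,\mu',s)=(\Theta^*,\mu,\mathbf 1)$ is then

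$$\|S_0^{1/2}Z-\gamma S_0^{-1/2}X^\top\|^2+\|Xv\|^2.$$

Its kernel is $\mathcal K=\{Xv=0,\ Z=\gamma S_0^{-1}X^\top\}$. On $\mathcal K$, put $\chi=X\mu/\gamma=-\gamma Xc$. Equation (2) gives $\gamma Z=T_0X^\top$, and hence

$$z_k=\mu_k\chi+\gamma1_{k\le N}\,x_k,\qquad XZ=\gamma\Big(\chi\chi^\top+\sum_{l\le N}x_lx_l^\top\Big)=\gamma^{-1}Z^\top S_0Z.\tag{S.4}$$

Choose $E\in\mathbb R^{N\times K}$, continuous in $\gamma$, with $Ev=0$ and $ES_0^{-1}E^\top=I$. At $\gamma=0$ take $E=[I_N,-\mathbf 1/(K+1)]$. Parametrize $\mathcal K$ by $X=\tilde XE$, and put $C=\tilde X^\top\tilde X$. Then $XZ=\gamma\tilde X\tilde X^\top$ and $ZX=\gamma S_0^{-1}E^\top CE$.

Define $(X_*,Z_*)$ by $\tilde X_*=\mathrm{diag}(N,N-1,\dots,1)$. We need this point to satisfy

$$z_l^\top x_l>0\quad(l\le N),\qquad x_K^\top J_az_K\ne0\quad(a\le q).\tag{S.5}$$

By (S.4), $z_l^\top x_l/\gamma$ tends to $\|x_l\|^2[1-1/\{K(K+1)\}]$ as $(c,\gamma)\to(c^0,0)$. Also, $x_K^\top J_az_K/\gamma=-\mu_Kx_K^\top J_aXc$ tends, as $\gamma\to0$, to a non-zero multiple of $c_{2a}-c_{2a-1}$. Fix $c$ near $c^0$ with distinct entries, and then fix $\gamma$ small. This ensures (S.5).

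The matrix $[\mu,Z_*]$ is invertible, because $Z_*$ has rank $N$, $v^\top S_0Z_*=0$ and $v^\top S_0\mu>0$.

### C.2. The Fourth-Order Terms

In (S.3), replace $(X,Z)$ by $\eta(X,Z)+\eta^2y$, with $(X,Z)\in\mathcal K$ and $y\in\mathcal K^\perp$. Put $\bar G=\Theta^*+\eta^2\dot G$, $\mu'=\mu+\eta^2\dot\mu$ and $1/s_l=1+\eta^2\dot\sigma_l$.

Then $(2F-\|\Gamma\|^2)/\eta^4$ is a polynomial in the new variables and $\eta$. At $\eta=0$, it is a positive definite form in $y$ plus

$$\Psi+\mathrm{tr}\{Z^\top(\Omega^\top\Sigma+\Sigma\Omega)Z\}-2\gamma\,\mathrm{tr}(\Gamma_1\tilde X\tilde X^\top),\tag{S.6}$$

where

$$\begin{aligned}\Psi={}&\|\dot G\mu+\Theta^*\dot\mu\|^2+\gamma^2\sum_l\|\dot g_l+\dot\sigma_l\theta_l^*\|^2+b\|\dot\mu\|^2+\|XZ\|^2\\&+2(X\mu)^\top X\dot\mu+2\langle\Theta^*Z,\dot GZ\rangle+2\gamma^2\sum_l\dot\sigma_l\|x_l\|^2.\end{aligned}$$

This is a quadratic form in $(C,\dot G,\dot\mu,\dot\sigma)$, which we consider for all symmetric $C$. We claim that it is positive definite for small $b>0$.

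Substitute $\dot\mu_k=-\varrho_k\mu_k$, $\dot g_k=g_k'+\varrho_k\theta_k^*$ and $\dot\sigma_l=\sigma_l'-\varrho_l$. Use (S.4) and $\Theta^{*\top}\Theta^*Z=\gamma X^\top-bZ$. The terms linear in $\varrho_k$ add up to $-2b\varrho_k\|z_k\|^2$, and

$$G'Z=G'\mu\chi^\top+\gamma\sum_lg_l'x_l^\top,\qquad\|XZ\|^2=(Z\chi)^\top S_0Z\chi+\sum_l(Zx_l)^\top S_0Zx_l.$$

Completing squares gives

$$\Psi=\|G'\mu+\Theta^*Z\chi\|^2+\sum_l\|\gamma(g_l'+\sigma_l'\theta_l^*)+\Theta^*Zx_l\|^2+b\mathcal R+b\sum_k\Big(\mu_k\varrho_k-\frac{\|z_k\|^2}{\mu_k}\Big)^2,$$

where

$$\mathcal R=\|Z\chi\|^2+\sum_l\|Zx_l\|^2+2\gamma\sum_l\sigma_l'z_l^\top x_l-\sum_k\|z_k\|^4/\mu_k^2.$$

The last sum in $\Psi$ controls $\varrho$. By continuity in $b$, it suffices to show that the first two terms are positive definite in $(C,G',\sigma')$ at $b=0$.

Suppose they vanish. Marker row $k\ne l$ of the $l$-th square gives $(Zx_l)_k=0$. Since $v^\top S_0Z=0$ and $S_0v$ is entrywise positive, $Zx_l=0$ for every $l\le N$. As $Xv=0$, this gives $ZX=0$, and so $C=0$. Next, marker row $l$ of $G'\mu=0$ gives $g'_{ll}=0$. The $l$-th square then gives $\sigma'_l=0$ and $g_l'=0$. Finally $G'\mu=0$ gives $g_K'=0$. This proves the claim, and we fix such a $b$.

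### C.3. Proof of Proposition 2

Minimizing $\Psi$ over $(\dot G,\dot\mu,\dot\sigma)$ leaves a positive definite form $\Psi_1(C)$. As $\Omega$ varies, the middle term of (S.6) ranges over all linear functionals of $C$. Given $\Gamma_1$, choose $\Omega$ so that the minimized (S.6) equals, up to a constant,

$$\Psi_1(C-\tilde X_*^2)+2\gamma\,\mathrm{tr}\{\Gamma_1(\tilde X^\top\tilde X-\tilde X\tilde X^\top)\}.$$

Both terms are critical at $\tilde X_*$. The Hessian of the first is positive semidefinite, with kernel $\{J\tilde X_*:J^\top=-J\}$. On this kernel the second term equals

$$2\gamma\sum_{i<j}J_{ij}^2\,(\Gamma_{1,ii}-\Gamma_{1,jj})(\tilde X_{*ii}^2-\tilde X_{*jj}^2).$$

This is positive unless $J$ is in the span of the $J_a$. Those directions lie in the kernel of both Hessians, by invariance. For small $\Gamma_1$, the total Hessian is thus positive definite transversally to the orbit $\{Q_\phi\tilde X_*\}$.

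The action on this orbit is free. The implicit function theorem on a transversal slice now gives (S.2) and condition (a). The coordinates are positive for small $\eta$, because the $h_j$ are positive and $\xi_j,\zeta$ are bounded.

It remains to check (b). Let $R=Y-GP$. Stationarity in $P$, $s_l$ and $\theta_K$ gives

$$G^\top R=b(P-M),\qquad g_l^\top Rp_l=0,\qquad(Rp_K)_j=0\quad(j>N).$$

The column $g_l$ vanishes on every marker except its own. Therefore

$$g_l^\circ(Rp_K)_l=g_l^\top R\Big(p_K-\frac{\mu_K'}{\mu_l'}p_l\Big)=nb\eta^2z_l^\top\Big(z_K-\frac{\mu_K'}{\mu_l'}z_l\Big).$$

By (S.4), the last inner product tends to $-\gamma(\mu_K/\mu_l)z_{*l}^\top x_{*l}$, which is negative by (S.5). Hence $\partial F/\partial\theta_{lK}=-(Rp_K)_l/n>0$. □

## D. Prescribing the Drift

**Proposition 3.** *There is a non-zero $\omega\in\mathbb Q^q$ with the following property. For every trigonometric polynomial field $W$, one can choose $d\ge2$, $\varpi$, and $\psi$ smooth in $\eta$, so that the torus (S.2) has*

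$$V=\omega+\eta^{d-1}\{W+O(\eta)\}$$

*in every $C^r$ norm.*

*Proof.* **Formulas for $\mathcal M$ and $\mathcal A$.** The matrices

$$T=PP^\top/n+\gamma^2\mathrm{diag}(s_1^{-2},\dots,s_N^{-2},0),\qquad S=G^\top G+bI$$

are constant on the torus, and tend to $T_0$ and $S_0$ as $\eta\to0$. For $a\ge1$, the vector $\tau_a$ has no $s$ component. Use $H\tau_a=0$ to eliminate the block $H_{P\Theta}$ of $B$. With $g=A^\top h+\eta X^\top Q_\phi^\top\xi$ and $p=\mu'+\eta ZQ_\phi^\top\zeta$, this gives

$$\mathcal M_{aa'}=\int\sum_k\frac{(Tg)_k}{g_k}\partial_ag_k\,\partial_{a'}g_k\,d\pi+\int\Big\{\sum_k\frac{(Sp)_k}{p_k}\partial_ap_k\,\partial_{a'}p_k-\partial_ap^\top S\,\partial_{a'}p\Big\}d\varpi,\tag{S.7}$$

where $g_k$ and $p_k$ denote entries of $g$ and $p$, and $\partial_a=\partial/\partial\phi_a$. In the same way, $\mathcal A_a$ is the $\Theta$ block of $D-H_d$, evaluated on $\tau_a$ and $\tau_0$. Stationarity gives $XT=\Gamma Z^\top$, so

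$$\mathcal A_a=-(\partial_aGe_K)^\top GTe_K+(Ge_K)^\top\partial_aG\,Te_K=2\eta^2x_K^\top J_a\Gamma z_K.$$

Thus $\eta^{-2}\mathcal A$ does not depend on $\phi$ or $\psi$, and its entries are non-zero at $\eta=0$.

In (S.7), Taylor terms of degree $j$ in $\xi$ or $\zeta$ carry a factor $\eta^j$. If $\deg\psi\le d$, replacing $\varpi$ by $\varpi_0$ therefore changes $\mathcal M$ by $O(\eta^{d+2})$. We compute with $\varpi_0$.

**The effect of $\psi$.** Consider the Taylor coefficients of the first integrand at $A=I$ and $T=T_0$. The term containing $g_{k'}/g_k$ depends only on $h_k$ and $h_{k'}$, and is affine in $h_{k'}$. So $\varsigma$ annihilates every term except the one containing $g_1/g_K$.

Write $x=Q_\phi x_{*K}$. After integration against $\varsigma$, the part of degree $j\ge2$ is

$$\eta^j\ell_j(\xi^\top x)^{j-2}(\xi^\top\partial_ax)(\xi^\top\partial_{a'}x),\qquad\ell_j=(-1)^j\mu_1\mu_K(1-2^{2-j}+3^{1-j})\ne0.$$

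Let $\Lambda$ be a homogeneous polynomial of degree $j\ge2$ on $\mathbb R^N$. There is a unique polynomial $\psi[\Lambda]$ of degree at most $j$ that is orthogonal in $L^2(\varpi_0)$ to all lower degrees and satisfies

$$\frac{\ell_j}{j(j-1)}\int(\xi^\top x')^j\,\psi[\Lambda]\,d\varpi_0=\Lambda(x')\quad\text{for all }x'.$$

Indeed, these conditions prescribe exactly its moments through degree $j$. Differentiating twice in $x'$ shows that $\psi[\Lambda]$ contributes to $\mathcal M_{aa'}$ the amount

$$\eta^j\,\nabla^2\Lambda(x)[\partial_ax,\partial_{a'}x]+O(\eta^{j+1}).\tag{S.8}$$

**Choice of $\omega$.** Let $x^{(a)}$ be the component of $x$ in plane $a$, and let $\rho_a=\|x_{*K}^{(a)}\|$. This is positive by (S.5). For $y\in\mathbb R^q$, put $\Lambda_y=\sum_ay_a\|x^{(a)}\|^2/(2\rho_a^2)$. By uniqueness, $\psi[\Lambda_y]$ is invariant under $Q_\phi$.

With $\psi=\psi[\Lambda_y]$, the matrix $\eta^{-2}\mathcal M$ is therefore independent of $\phi$. It is smooth in $(y,\eta)$, and equals $\mathcal M_0+\mathrm{diag}(y)$ at $\eta=0$. Here $\mathcal M_0$ is diagonal, since $J_a^\top J_{a'}=0$ for $a\ne a'$. Its diagonal is positive, since $\rho_a>0$ and the second integrand of (S.7) is positive semidefinite.

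Choose a rational $\omega$, with non-zero entries, close to the limit of $-\mathcal M_0^{-1}\eta^{-2}\mathcal A$. The equation $\mathcal M\omega=-\mathcal A$ is linear in $y$ and has a smooth solution $y(\eta)$. We take $\omega$ so close that $|\psi[\Lambda_{y(0)}]|<\epsilon_0/4$ on the ball and $\mathcal M_1=\mathcal M_0+\mathrm{diag}\,y(0)\succ0$. None of these choices involves $W$ or $\varpi$.

**Choice of the perturbation.** Choose polynomials $\Lambda^a$ with $\Lambda^a(Q_\phi x_{*K})=-(\mathcal M_1)_{aa}W_a(\phi)/\omega_a$, and set

$$\Lambda(x)=\frac12\sum_a\Big(\frac{\|x^{(a)}\|^2}{\rho_a^2}-1\Big)\Lambda^a(x).$$

This polynomial vanishes on the orbit $x=Q_\phi x_{*K}$. Differentiate that identity twice in $\phi$, using $\partial_a\partial_{a'}x=-1_{a=a'}x^{(a)}$. We obtain

$$\nabla^2\Lambda(x)[\partial_ax,\partial_{a'}x]=1_{a=a'}\Lambda^a(x).$$

Let $d=\max(2,\deg\Lambda)$, and let $\Lambda_{(j)}$ be the homogeneous parts of $\Lambda$. Take

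$$\psi=\psi[\Lambda_{y(\eta)}]+\sum_{j=2}^d\eta^{d+1-j}\psi[\Lambda_{(j)}].$$

This is admissible for small $\eta$. By (S.8), the sum changes $\eta^{-2}\mathcal M$ by $\eta^{d-1}\mathrm{diag}(\Lambda^a)+O(\eta^d)$. Hence

$$V=\omega-\eta^{d-1}\mathcal M_1^{-1}\mathrm{diag}(\Lambda^a)\,\omega+O(\eta^d)=\omega+\eta^{d-1}W+O(\eta^d).\qquad\square$$

## E. Proof of Theorem 2

### E.1. Reaching the Torus

The dimensions $m$ and $n$ are now fixed. For each small $\eta>0$, the attracting torus persists for small $\delta>0$. This follows from the invariance of $F$ and the implicit function theorem on a transversal slice. The torus and its field $V$ vary continuously in $C^r$.

As $\eta\to0$, with $\delta$ small depending on $\eta$, the data converge and the torus shrinks to $w_0=(\Theta^*,M,\mathbf 1)$.

**Proposition 4.** *For such $\eta$ and $\delta$, there is a continuous family $w^0(\phi)\in\mathcal S$ with $\mathcal T_0^tw^0(\phi)\to w(\phi)$ uniformly. Each member is a default start, except that $\theta^0_{lK}=0$ for $l\le N$.*

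*Proof.* For the limiting data, Section C shows that $w_0$ is critical, with $H\succeq0$ and $\ker H=\mathbb R\tau_0\oplus\mathcal K$. For $y=(u,(X,Z))\in\mathbb R\times\mathcal K$, let $\iota(y)$ be the start with $\theta_K^0=e^{-u}\theta_K^*$, $P^0=M+Z\Xi$ and least squares $s^0$. The markers make $s^0$ unique and smooth near $y=0$.

For the limiting data, $\iota(0)=w_0$. The normal equations for $s^0$ have no first-order term in $Z$, because $\Xi\mathbf 1=0$ and $\Theta^{*\top}Y\Xi^\top=0$. Thus $H_{sP}(Z\Xi)=0$ and $\iota'(0)y=u\tau_0+(0,Z\Xi,0)$.

Suppose this vector lies in $\mathcal V$. Pairing it through $B$ with $\tau_0$ gives $u\,\tau_0^\top B\tau_0=0$, so $u=0$. Pairing it with the kernel vector $(X,Z)$ gives the squared $D$-norm of $Z\Xi$. So $Z=0$, and hence $X=0$. The projection of $\iota'(0)$ on $\ker H$ along $\mathcal V$ is therefore invertible.

We now use the sequence-space method of Irwin (1970). Fix $\rho<1$ above the spectral radius of $\mathcal J$ on $\mathcal V$. In the Banach space of sequences with norm $\sup_t\rho^{-t}\|x_t\|$, consider the equations

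$$x_0=\iota(y)-w,\qquad x_{t+1}=\mathcal T_0(w+x_t)-\mathcal T_0(w),$$

with $w\in\mathcal S$ and the data as parameters. They are continuously differentiable, and at the limit they have the solution $y=0$, $x=0$.

The linearized system is uniquely solvable for any right-hand side. The $\ker H$ components of $x_t$ are found by summing backwards from infinity. They determine $y$, by the invertibility just shown. The $\mathcal V$ components are then found by forward iteration. The implicit function theorem, applied at the fixed points $w=w(\phi)$, gives the family. □

### E.2. Conclusion

An automorphism of $\mathbb T^q$ carries the rational vector $\omega$ to $\omega_0e_1$, with $\omega_0>0$. Pull $W$ back by this automorphism, approximate it in $C^r$ by a trigonometric polynomial, and apply Proposition 3. For small $\eta$ and then small $\delta$, the field $V$ has the required form with $\nu=\eta^{d-1}$. Its Lipschitz constant is at most $1/2$.

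Let $\Pi(\phi)$ be $P(\phi)$ with normalized columns. Since $[\mu',Z]$ is invertible, normalizing $\mu'+\eta Z\zeta$ embeds the ball in the simplex. The atoms of $\varpi$ span $\mathbb R^N$. So $\Pi$ is an embedding at $\delta=0$, and hence for small $\delta$.

We check that the instance is $\varepsilon$-ideal. Items 1–3 hold by construction. For item 4, $|\xi_j^\top\Gamma\zeta|\le(N+2)\|\Gamma\|$. The entries of $h_j^\top(I+\eta^2\Omega)P^*$ are bounded below in terms of $K$ alone, so it suffices to have taken $\gamma$ small. No row of $Y$ is constant, since $\delta>0$ and $\xi_j\ne0$.

Fix $\lambda>0$. Choose $t_0$ so that all the points $\mathcal T_0^{t_0}w^0(\phi)$ are very close to $w(\phi)$. Make the $N$ zero entries of $\theta_K^0$ slightly positive and refit $s^0$. Then apply $\kappa_u$ with $u$ large, which preserves default starts.

By (S.1), we obtain a continuous family of default starts that both $\mathcal T_0^{t_0}$ and $\mathcal T_\lambda^{t_0}$ send into $\mathcal N_\lambda$, with phase close to $\phi$. Let $\mathcal U$ be the open set of all default starts that both maps send into $\mathcal N_\lambda$.

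Proposition 1 gives (ii) and (iii), since $\log s_K^t=u_t+O(1/t)$. It also gives the bounds on the factors in (i). The excess of $F$ over its value on the torus is non-negative and $O(1/t)$. The ridge term is of exact order $1/t$. This completes (i).

Finally, $\phi_*$ is continuous, being a locally uniform limit. On our family, $\phi\mapsto\phi_{t_0}$ is close to the identity, and successive phase maps are uniformly close to each other. Each map $\Phi_{-u_t}(\phi_t)$ is therefore homotopic to the identity, and so is the limit. It has degree one and is surjective. □

## F. Proofs of the Corollaries

For Corollary 1, take $q=1$ and $W=0$, so that $V>0$ on the circle. The clock $\log s_K^t=\frac12\log t+O(1)$ has increments tending to zero. Hence $\hat P^t$ accumulates on all of $\Pi(\mathbb T^1)$, and completes $\asymp\log t$ turns by time $t$. Each turn has length bounded below. Column normalization is Lipschitz along the run by (i), so the same lower bound holds for $P^t$. The order of the objective gap is given by (i). □

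For Corollary 2, we follow the idea of Newhouse et al. (1978). Take $q=4$ and $W=(0,W_0(\phi_2,\phi_3,\phi_4))$, where $W_0$ has a non-trivial hyperbolic attractor, such as the suspended Plykin attractor used there.

For some $L_0$, the time-$L_0$ map of $W$ sends a compact region into its interior. It maps a cone field on that region strictly into itself, and stretches its vectors by a factor at least 3. The region and the cones can be taken invariant under translation in $\phi_1$.

In the frame moving with velocity $\omega_0e_1$, and after rescaling time by $\nu$, the field $V$ is within $\varepsilon$ of $W$ in $C^1$ at each time. For small $\varepsilon$, the map $\Phi_{L_0/\nu}$ therefore preserves the region and the cones, and stretches by a factor at least 2. Every orbit in the region has a positive Lyapunov exponent. The preimage of its interior under $\phi_*$ is open and non-empty. □
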